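# A Short Convergence Proof for the Monotone Q-Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Kunnumkal and Topaloglu that Q-learning still converges when its iterates are projected onto a bounded set of monotone functions containing the true Q-factors. We track the squared Euclidean distance from the iterate to a box centered at the true Q-factors. The point of the box nearest to a monotone iterate is itself monotone, so the projection drops out of the analysis after one inequality, and one supermartingale estimate finishes the proof. The argument needs no auxiliary algorithm, no induction, and no formula or order-preserving property for the projection. It applies without change to partially ordered states, which answers a question left open in the original paper.

Keywords: Q-learning; monotone value functions; projected stochastic approximation.

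## 1 Introduction

Q-learning, introduced by Watkins (1989) and analyzed by Watkins and Dayan (1992), computes the optimal Q-factors of a Markov decision problem from sampled transitions. In many queueing and replacement problems, one knows beforehand that these Q-factors increase with the state. Kunnumkal and Topaloglu (2008) use this knowledge by following each update with a Euclidean projection onto a bounded set of increasing vectors. Their main theorem is that the resulting monotone Q-learning algorithm converges with probability 1 (w.p.1).

The difficulty is that two norms are involved. The dynamic programming operator contracts in the max norm, whereas the projection is defined by the Euclidean norm. The original proof connects them in three stages. First, it establishes the convergence of an auxiliary projected algorithm with a fixed target (their Lemma 2). Second, following Tsitsiklis (1994) and Bertsekas and Tsitsiklis (1996), it uses two nested inductions to trap the iterates between repeatedly restarted copies of that algorithm (their Proposition 3). This requires the projection to preserve order. Third, it computes the projection from the Karush-Kuhn-Tucker conditions and reduces order preservation to nine cases (their Lemmas 5, 6 and 8). We know of no other proof of the theorem. One can shorten the third stage by quoting the classical theory of isotonic regression (see Robertson, Wright and Dykstra (1988)), but the first two stages remain.

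We replace all three stages with one computation of about the size of the first. We measure the Euclidean distance from the iterate to a max-norm ball, that is, to a box, around the solution. The nearest point of this box is found by clipping the iterate, and clipping preserves monotonicity. Hence, the projection cannot move an updated iterate farther from that point. Meanwhile, the contraction property makes the expected update point toward the box.

The ingredients have precedents. Our supermartingale computation follows the one used for a fixed target by Powell, Ruszczynski and Topaloglu (2004) and in Lemma 2 of Kunnumkal and Topaloglu (2008). Bounding the distance to a convex set through the point nearest to the previous iterate is the device behind the approachability theorem of Blackwell (1956). Liu, Xie and Zhang (2026) apply the Robbins-Siegmund theorem to the squared distance from a scalar process to an interval. The use of shrinking boxes comes from Tsitsiklis (1994), and the closure of monotone functions under maxima and minima is a basic tool in isotonic regression. What we add is the observation that the distance to a box handles the contraction and the projection at the same time.

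Other related results concern different algorithms. Kunnumkal and Topaloglu (2010) project with respect to the max norm. Jiang and Powell (2015) allow partially ordered states in finite-horizon problems, but restore monotonicity with an operator that holds the updated component fixed. Chen and Maguluri (2026) survey smoothed norms as Lyapunov functions for ordinary Q-learning. To use such a function here, one would have to control the effect of the projection on it, and also allow the ratio between the step sizes of two actions to be unbounded.

Our contributions are threefold. 1) We prove the general convergence result of Kunnumkal and Topaloglu (2008) under their assumptions (A.1)-(A.4), without their order-preservation assumption (A.5), and deduce the convergence of monotone Q-learning. 2) The same proof covers any partial order on the states. 3) As a separate extension, we show that the usual Robbins-Monro conditions can replace their assumptions on sampling and step sizes.

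Section 2 states the algorithm. Section 3 contains the convergence proof, and Section 4 applies it to Q-learning. Section 5 gives the extension, which the main theorem does not use.

## 2 Description of the Algorithm

Consider a Markov decision problem with states $\mathcal S=\{1,\ldots,n\}$, a finite action set $\mathcal U$, transition probabilities $p_{ij}(u)$, costs satisfying $|g(i,u,j)|\le M$, and discount factor $\lambda\in[0,1)$. For $Q\in\mathbb R^{n\times|\mathcal U|}$, we write $Q^u(i)$ for its components and $Q^u\in\mathbb R^n$ for the vector belonging to action $u$. The max norm is $\|\cdot\|$ and the Euclidean norm is $\|\cdot\|_2$. We use $\wedge$ and $\vee$ for minimum and maximum.

The dynamic programming operator is

$$[\Gamma Q]^u(i)=\sum_{j=1}^n p_{ij}(u)\Big[g(i,u,j)+\lambda\min_{v\in\mathcal U}Q^v(j)\Big].\tag{1}$$

Since $|\min_v Q^v(j)-\min_v \hat Q^v(j)|\le\|Q-\hat Q\|$, we have $\|\Gamma Q-\Gamma\hat Q\|\le\lambda\|Q-\hat Q\|$. The unique fixed point $\tilde Q$ of $\Gamma$ is the array of optimal Q-factors.

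Fix a partial order $\preceq$ on $\mathcal S$, and call $y\in\mathbb R^n$ *monotone* if $y(i)\le y(j)$ whenever $i\preceq j$. For a constant $C\ge0$, let

$$\mathcal P=\{y\in[-C,C]^n: y\text{ is monotone}\},\qquad \Pi y=\operatorname*{argmin}_{z\in\mathcal P}\|z-y\|_2.$$

The setting of Kunnumkal and Topaloglu (2008) is the usual order on $\{1,\ldots,n\}$. The algorithm in Figure 1 is intended for problems with $\tilde Q^u\in\mathcal P$ for every $u$. When the optimal Q-factors are monotone, any $C\ge\|\tilde Q\|$ achieves this, for instance $C=M/(1-\lambda)$.

> 1) Choose $Q_0$ with $Q_0^u\in\mathcal P$ for every $u$. Repeat Steps 2 and 3 for $t=0,1,\ldots$.
>
> 2) Draw a pair $(i_t,u_t)$ and a next state $s_t$. Let $\delta_t^u(i)$ be the indicator of the event $(i_t,u_t)=(i,u)$. With step sizes $\alpha_t^u(i)$, compute for every $i$ and $u$
> $$R_t^u(i)=Q_t^u(i)+\delta_t^u(i)\,\alpha_t^u(i)\Big[g(i,u,s_t)+\lambda\min_{v\in\mathcal U}Q_t^v(s_t)-Q_t^u(i)\Big].$$
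>
> 3) For every $u$, let $Q_{t+1}^u=\Pi R_t^u$.

Figure 1: Monotone Q-learning.

Writing $\mathcal F_t$ for the history before $(i_t,u_t)$ is drawn, the next state satisfies

$$\mathbb P\{s_t=j\mid\mathcal F_t,i_t,u_t\}=p_{i_tj}(u_t).\tag{2}$$

## 3 Convergence Analysis

As in the original paper, we analyze a more general recursion. In this section, $\Gamma$ is any measurable operator on $\mathbb R^{n\times|\mathcal U|}$ and $\omega_t$ is a random error. Starting from $Q_0^u\in\mathcal P$ for every $u$, the iterates are given by

$$R_t^u(i)=Q_t^u(i)+\delta_t^u(i)\,\alpha_t^u(i)\Big\{[\Gamma Q_t]^u(i)+\omega_t^u(i)-Q_t^u(i)\Big\},\qquad Q_{t+1}^u=\Pi R_t^u.\tag{3}$$

The history $\{\mathcal F_t\}$ is a filtration for which $Q_t$ is $\mathcal F_t$-measurable and $(i_t,u_t,\omega_t)$ is $\mathcal F_{t+1}$-measurable. We let $\mathcal G_t$ be generated by $\mathcal F_t$ and $(i_t,u_t)$. The assumptions below are required to hold w.p.1 for all $i$, $u$ and $t$.

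**(A.1)** The sampling satisfies $\liminf_{t\to\infty}\mathbb P\{(i_t,u_t)=(i,u)\mid\mathcal F_t\}>0$.

**(A.2)** Each $\alpha_t^u(i)$ is nonnegative and $\mathcal F_t$-measurable, and

$$\sum_{t=0}^\infty\min_{i\in\mathcal S}\alpha_t^u(i)=\infty,\qquad\sum_{t=0}^\infty\mathbb E\big\{\delta_t^u(i)\,[\alpha_t^u(i)]^2\big\}<\infty.$$

**(A.3)** There is a constant $A$ such that $\mathbb E\{\omega_t^{u_t}(i_t)\mid\mathcal G_t\}=0$ and $\mathbb E\{[\omega_t^{u_t}(i_t)]^2\mid\mathcal G_t\}\le A$.

**(A.4)** There are $\lambda\in[0,1)$ and $\tilde Q$ such that $\tilde Q^u\in\mathcal P$ and $\|\Gamma Q_t-\tilde Q\|\le\lambda\|Q_t-\tilde Q\|$.

We use two standard facts, both of which the original proof also uses. The first holds for the Euclidean projection onto any nonempty closed convex set:

$$\|\Pi y-z\|_2\le\|y-z\|_2\qquad\text{for all }y\in\mathbb R^n,\ z\in\mathcal P.\tag{4}$$

The second is the following theorem of Robbins and Siegmund (1971).

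**Supermartingale convergence theorem** *Let $\{X_t\}$, $\{Y_t\}$ and $\{Z_t\}$ be nonnegative and adapted to a filtration $\{\mathcal F_t\}$. Suppose that $\mathbb E\{X_{t+1}\mid\mathcal F_t\}\le X_t-Y_t+Z_t$ for all $t$ and $\sum_t Z_t<\infty$ w.p.1. Then, w.p.1, $X_t$ has a finite limit and $\sum_tY_t<\infty$.*

The next result contains Proposition 3 of Kunnumkal and Topaloglu (2008).

**Proposition 1** *Under* (A.1)-(A.4)*, the iterates in* (3) *satisfy $\lim_{t\to\infty}\|Q_t-\tilde Q\|=0$ w.p.1.*

**Proof** Since $Q_t^u$ and $\tilde Q^u$ lie in $\mathcal P$ for every $u$, we have $\|Q_t-\tilde Q\|\le2C$. Let $D\in[0,2C]$ be the smallest deterministic constant such that $\limsup_t\|Q_t-\tilde Q\|\le D$ w.p.1. Fix an action $u$ and a number $r>\lambda D$. It suffices to show that, w.p.1, the distance from $Q_t^u$ to the box

$$\mathcal B=\{y\in\mathbb R^n:\|y-\tilde Q^u\|\le r\}$$

tends to zero. Indeed, applying this to every action gives $D\le r$. Letting $r\downarrow\lambda D$ then gives $D\le\lambda D$, so that $D=0$.

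We abbreviate $y_t=Q_t^u$, $\tilde y=\tilde Q^u$, $h_t=[\Gamma Q_t]^u$ and $a_t(i)=\delta_t^u(i)\,\alpha_t^u(i)$. Let $I_t$ be the indicator of the event $h_t\in\mathcal B$, which is $\mathcal F_t$-measurable. By (A.4), we have $\|h_t-y_t\|\le4C$ and $\limsup_t\|h_t-\tilde y\|\le\lambda D<r$ w.p.1. Hence,

$$I_t=1\quad\text{for all but finitely many }t\text{ w.p.1.}\tag{5}$$

The point $z_t$ of $\mathcal B$ nearest to $y_t$ in the Euclidean norm is given by

$$z_t(i)=\big[y_t(i)\wedge(\tilde y(i)+r)\big]\vee(\tilde y(i)-r).$$

Let $e_t=y_t-z_t$, so that $V_t=\|e_t\|_2^2$ is the squared distance from $y_t$ to $\mathcal B$. Since $\tilde y\in\mathcal B$, we have $V_t\le4nC^2$.

The key observation is that $z_t\in\mathcal P$. It is monotone because componentwise minima and maxima of monotone vectors are monotone. It lies in $[-C,C]^n$ because $z_t(i)$ is between $y_t(i)$ and $\tilde y(i)$. Using first $z_t\in\mathcal B$ and then (4), we obtain

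$$V_{t+1}\le\|y_{t+1}-z_t\|_2^2\le\|R_t^u-z_t\|_2^2=\sum_{i=1}^n\Big\{e_t(i)+a_t(i)\big[h_t(i)-y_t(i)+\omega_t^u(i)\big]\Big\}^2.\tag{6}$$

Suppose that $I_t=1$. If $e_t(i)>0$, then $z_t(i)=\tilde y(i)+r\ge h_t(i)$. If $e_t(i)<0$, then $z_t(i)=\tilde y(i)-r\le h_t(i)$. Thus, for every $i$,

$$e_t(i)\,[h_t(i)-y_t(i)]=e_t(i)\,[h_t(i)-z_t(i)]-e_t(i)^2\le-e_t(i)^2.\tag{7}$$

We now expand the squares in (6) and condition on $\mathcal G_t$. The variables $a_t$, $e_t$, $h_t$ and $y_t$ are $\mathcal G_t$-measurable, and $a_t(i)=0$ unless $(i,u)=(i_t,u_t)$. By (A.3), the terms linear in $\omega_t^u(i)$ therefore vanish, and the terms containing $a_t(i)^2$ contribute at most $Ka_t(i)^2$, where $K=16C^2+A$. Using (7) when $I_t=1$ and the bound $V_{t+1}\le4nC^2$ when $I_t=0$, we get

$$\mathbb E\{V_{t+1}\mid\mathcal G_t\}\le V_t-2I_t\sum_{i=1}^na_t(i)\,e_t(i)^2+K\sum_{i=1}^na_t(i)^2+4nC^2(1-I_t).\tag{8}$$

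Let $b_t=\min_i\mathbb E\{a_t(i)\mid\mathcal F_t\}$ and $c_t=\sum_i\mathbb E\{a_t(i)^2\mid\mathcal F_t\}$. Conditioning (8) on $\mathcal F_t$ yields

$$\mathbb E\{V_{t+1}\mid\mathcal F_t\}\le V_t-2I_t\,b_tV_t+Kc_t+4nC^2(1-I_t).\tag{9}$$

By (A.2), $\sum_tc_t$ has finite expectation. Together with (5), this shows that the last two terms in (9) are summable w.p.1. The supermartingale convergence theorem implies that $V_t$ converges and $\sum_tI_t\,b_tV_t<\infty$ w.p.1.

Finally, since $\mathbb E\{a_t(i)\mid\mathcal F_t\}=\mathbb P\{(i_t,u_t)=(i,u)\mid\mathcal F_t\}\,\alpha_t^u(i)$, it follows from (A.1), (A.2) and (5) that $\sum_tI_t\,b_t=\infty$ w.p.1. The limit of $V_t$ must therefore be zero w.p.1. □

## 4 Verifying the Assumptions

We return to the algorithm in Figure 1. Assumptions (A.3) and (A.4) hold automatically for it, which gives the main theorem.

**Theorem 2** *Suppose that the optimal Q-factors satisfy $\tilde Q^u\in\mathcal P$ for every $u$, and that the sampling and the step sizes satisfy* (A.1) *and* (A.2)*. Then, the iterates of monotone Q-learning converge to $\tilde Q$ w.p.1.*

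**Proof** The algorithm has the form (3), with $\Gamma$ as in (1) and

$$\omega_t^u(i)=g(i,u,s_t)+\lambda\min_{v\in\mathcal U}Q_t^v(s_t)-[\Gamma Q_t]^u(i).$$

By (2), we have $\mathbb E\{\omega_t^{u_t}(i_t)\mid\mathcal G_t\}=0$. Since $\|Q_t\|\le C$, we also have $|\omega_t^u(i)|\le2(M+\lambda C)$. This gives (A.3). Assumption (A.4) holds because $\Gamma$ is a contraction with factor $\lambda$ and fixed point $\tilde Q$. Proposition 1 now applies. □

The remaining two assumptions concern choices made by the user, and the rules proposed by Kunnumkal and Topaloglu (2008) meet them. For (A.1), it is enough to draw $(i_t,u_t)$ uniformly from $\mathcal S\times\mathcal U$ with an exploration probability whose limit inferior is positive. For (A.2), all pairs can share a positive deterministic sequence of step sizes that is square summable but not summable.

Alternatively, one can take $\alpha_t^u(i)=\beta/(\gamma+N_t^u(i))$, where $\beta,\gamma>0$ and $N_t^u(i)$ counts the visits to $(i,u)$ before iteration $t$. This count is at most $t$ and grows by one at each visit. Hence, on every sample path,

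$$\sum_{t=0}^\infty\min_{i\in\mathcal S}\alpha_t^u(i)\ge\sum_{t=0}^\infty\frac{\beta}{\gamma+t}=\infty,\qquad\sum_{t=0}^\infty\delta_t^u(i)\,[\alpha_t^u(i)]^2\le\sum_{k=0}^\infty\frac{\beta^2}{(\gamma+k)^2}<\infty.$$

The second bound is deterministic, so (A.2) holds for this rule as well.

## 5 An Extension to General Sampling

Assumption (A.1) excludes learning along a single trajectory when $n>1$, because $i_t=s_{t-1}$ is then determined by the history. Clipping only some of the components removes this restriction.

**Proposition 3** *Suppose that* (A.3) *and* (A.4) *hold, each $\alpha_t^u(i)\in[0,1]$ is $\mathcal F_t$-measurable, and for all $i$ and $u$,*

$$\sum_{t=0}^\infty\delta_t^u(i)\,\alpha_t^u(i)=\infty,\qquad\sum_{t=0}^\infty\delta_t^u(i)\,[\alpha_t^u(i)]^2<\infty\qquad\text{w.p.1.}$$

*Then, the iterates in* (3) *converge to $\tilde Q$ w.p.1.*

**Proof** Keep $D$, $r$, $u$, $y_t$, $\tilde y$, $h_t$, $a_t$ and $I_t$ as in the proof of Proposition 1, so that (5) holds. Let

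$$x_t(i)=\big([y_t(i)-\tilde y(i)-r]\vee0\big)^2.$$

Let $\mathcal L\subseteq\mathcal S$ be a lower set, meaning that $i\preceq j$ and $j\in\mathcal L$ imply $i\in\mathcal L$. Redefine $z_t$ as the point nearest to $y_t$ in the set $\{y:y(i)\le\tilde y(i)+r\text{ for all }i\in\mathcal L\}$. Thus, $z_t(i)=y_t(i)\wedge(\tilde y(i)+r)$ on $\mathcal L$ and $z_t(i)=y_t(i)$ elsewhere. With $e_t=y_t-z_t$, the squared distance to this set is $V_t=\sum_{i\in\mathcal L}x_t(i)\le4nC^2$.

The vector $z_t$ is monotone on $\mathcal L$ and on its complement. The only other case with $i\preceq j$ has $i\in\mathcal L$ and $j\notin\mathcal L$, and then $z_t(i)\le y_t(i)\le y_t(j)=z_t(j)$. As before, $z_t(i)$ is between $y_t(i)$ and $\tilde y(i)$. Therefore, $z_t\in\mathcal P$, and the derivation of (6)-(8) applies unchanged.

We apply the supermartingale convergence theorem directly to (8), using the filtration $\{\mathcal G_t\}$. It shows that, w.p.1, $\sum_{i\in\mathcal L}x_t(i)$ converges and $\sum_tI_t\,a_t(i)\,x_t(i)<\infty$ for each $i\in\mathcal L$.

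Fix a state $j$. Both $\{i:i\preceq j\}$ and $\{i:i\preceq j,\ i\ne j\}$ are lower sets. Subtracting their sums shows that $x_t(j)$ converges w.p.1, and the limit is zero because $\sum_tI_t\,a_t(j)=\infty$. Hence, $\limsup_t\,[y_t(j)-\tilde y(j)]\le r$ w.p.1.

Reversing $\preceq$, negating $Q_t$, $\tilde Q$ and $\omega_t$, and replacing $\Gamma$ by $Q\mapsto-\Gamma(-Q)$ preserves the recursion, the assumptions and $D$. Thus, we also have $\limsup_t\,[\tilde y(j)-y_t(j)]\le r$ w.p.1. Since $j$ and $u$ are arbitrary, $D\le r$ for every $r>\lambda D$, and so $D=0$. □

## 6 Conclusions

We derived the convergence of monotone Q-learning from one supermartingale inequality for the distance to a box. Monotonicity entered only through the fact that clipping a vector of $\mathcal P$ to a box around $\tilde Q^u$ leaves it in $\mathcal P$. Proposition 1 therefore holds for every compact convex set that contains the vectors $\tilde Q^u$ and has this clipping property.

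Kunnumkal and Topaloglu (2008) close by asking whether monotonicity in both coordinates of their two-product batch service problem can be imposed simultaneously. Theorem 2, with the componentwise order on $\{0,\ldots,2K\}^2$ for a station of capacity $K$, shows that the projection they suggest gives a convergent algorithm. The proof does not cover constraints that make the Q-factors convex in the state, because clipping can destroy convexity.
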